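\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,esint}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\Hd{\mathcal H^{d-1}}
\newcommand\nn{\mathbf n}
\newcommand\res{\mathbin{\llcorner}}
\newcommand\loc{\textup{loc}}
\newcommand\Binf{B$_\infty$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Interior Lipschitz regularity and a refraction law for $H^1$-controls with or-constraints on their signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

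\begin{abstract}
We consider $H^1$-regularized optimal control problems in any dimension $d$ in which finitely many pointwise or-constraints couple the signs of the controls. Switching, complementarity, and vanishing constraints are special cases. Suppose that the derivative of the remaining part of the objective belongs to $L^s$, where $s>d$ and $s\geq2$. We prove that locally optimal controls are locally Lipschitz continuous, and we determine their multipliers. These consist of a strongly stationary $L^s$-part and a surface measure on a countably rectifiable set, across which the control obeys a refraction law. The resulting system is equivalent to first-order stationarity under uniformly small, compactly supported perturbations. For a single or-constraint, a nonzero surface part always violates M-stationarity, and it can occur at a unique global minimizer. Under a uniform $L^s$-bound, weak limits of KKT points of the Scholtes-type relaxation obey the refraction law as well. Finally, for every system of longer sign clauses which is not equivalent to a system of or-constraints, Lipschitz regularity fails already for $d=2$.
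\end{abstract}

\noindent\textbf{MSC:} 49K21, 49N60, 58E20, 90C33

\section{Introduction}\label{sec:introduction}

We study the or-constrained optimal control problem
\begin{equation}\label{eq:OC}\tag{OC}
\begin{aligned}
J(u):=\frac12\int_\Omega|\nabla u|^2\,dx+F(u)&\,\to\,\min\limits_{u\in\mathcal U}&&&\\
G_l(u(x))\,\leq\,0\,\lor\,H_l(u(x))&\,\leq\,0&\qquad&\text{a.e.\ on }\Omega,\ l\in\mathcal Q.&
\end{aligned}
\end{equation}
Here, $\Omega\subset\R^d$ is a bounded Lipschitz domain and $\mathcal Q$ is a finite index set. The closed affine subspace $\mathcal U\subset H^1(\Omega;\R^m)$ satisfies $\mathcal U+H^1_0(\Omega;\R^m)=\mathcal U$, so boundary values may be prescribed or left free. The functional $F\colon L^2(\Omega;\R^m)\to\R$ is continuously Fr\'echet differentiable. Typically, it is a tracking term composed with a control-to-state operator. Each $G_l$ and $H_l$ is a \emph{literal}, i.e.\ one of the $2m$ functions $z\mapsto\pm z_i$.

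Different constraints may share variables, and the choice $G_l=H_l$ gives an ordinary sign constraint. Thus, \eqref{eq:OC} covers the complementarity constraint $0\leq u_1\perp u_2\geq0$ and the vanishing constraint $u_1\geq0$, $u_1u_2\leq0$. It also covers the switching constraint $u_1u_2=0$, which amounts to the four conditions $\pm u_1\leq0\lor\pm u_2\leq0$.

An instance of \eqref{eq:OC} with $d=1$ and $m=2$, governed by the heat equation, was introduced by Mehlitz in \cite[Section~6.2.3]{Mehlitz2019b} and treated there after discretization. The discrete problem satisfies a tailored linear independence constraint qualification, so its local minimizers are strongly stationary (S-stationary), see \cite{Mehlitz2020}. This means that both multipliers vanish wherever $G_l=H_l=0$. At such biactive points, M-stationarity requires one multiplier to vanish, while weak stationarity (W-stationarity) only requires both to be nonnegative. The Scholtes-type relaxation of \cite{Mehlitz2019b}, which goes back to \cite{Scholtes2001}, has W-stationary limits. This leaves open which conditions the optimal controls themselves satisfy, how regular they are, and what the relaxation computes in function space.

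Switching and complementarity constraints on $H^1$-controls were investigated in \cite{ClasonRundKunisch2017,ClasonDengMehlitzPruefert2020}, where existence results, optimality conditions, and penalty methods can be found. The limiting normal cone, which yields M-stationarity in finite dimensions, is known to be very large in Sobolev spaces, see \cite{HarderWachsmuth2018}. Positive results on M-stationarity in Lebesgue spaces are given in \cite{HarderWachsmuth2021}.

Throughout the paper, we fix a finite exponent $s$ with $s>d$ and $s\geq2$. Our results concern the interior of $\Omega$ and controls $\bar u$ with $F'(\bar u)\in L^s$. For $d=1$, this assumption always holds with $s=2$. We prove the following.
\begin{itemize}
\item Local minimizers are locally Lipschitz continuous. Their gradients may jump, but the lengths of all directional derivatives belong to $H^1_\loc$ (Theorem~\ref{thm:regularity}).
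\item The multiplier is the sum of an S-stationary $L^s$-function and a surface measure. Across the surface, the control follows a broken shortest path in the constraint set at constant speed. This system is necessary \emph{and sufficient} for first-order stationarity under uniformly small, compactly supported perturbations (Theorem~\ref{thm:main}).
\item For a single or-constraint, the two surface multipliers are positive at the same points. Hence, a local minimizer is either S-stationary or not even M-stationary (Corollary~\ref{cor:single}). The second case occurs, and the refraction law does not follow from the Fr\'echet normal cone in $H^1$ (Example~\ref{ex:kink}).
\item KKT points of the Scholtes-type relaxation satisfy the Lipschitz estimate uniformly in the relaxation parameter. If $F'$ stays bounded in $L^s$, their weak limits obey the refraction law (Theorem~\ref{thm:relaxation}).
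\item If a system of sign clauses of arbitrary length is not equivalent to a system of or-constraints, then it admits a minimizer for $d=2$ which is not Lipschitz continuous (Theorem~\ref{thm:dichotomy}).
\end{itemize}

Our starting point is that the set described by or-constraints has nonpositive curvature in its intrinsic metric, and so has its Scholtes-type relaxation. This follows from Gromov's link condition, which was applied to unions of orthants in \cite{BilleraHolmesVogtmann2001}. Given this observation, the Lipschitz continuity of minimizers for $F=0$ is a case of the theory of Gromov and Schoen \cite{GromovSchoen1992} and Korevaar and Schoen \cite{KorevaarSchoen1993}. We borrow their translation argument and apply it to a resolvent as used in \cite{Mayer1998}.

When the constraint set is a union of half-axes, reflection laws and finer results on the interface are known from segregation problems, see \cite{ContiTerraciniVerzini2005,CaffarelliLin2008,TavaresTerracini2012}. Rectifiability of the singular set of harmonic maps into buildings is shown in \cite{Dees2022}, and maps which avoid a smooth obstacle are studied in \cite{Duzaar1987,FigalliKimShahgholian2024}. For $d=1$, constancy of speed is the Weierstrass--Erdmann corner condition. The homogeneous map behind Theorem~\ref{thm:dichotomy} is known from the work of Soave and Terracini \cite{SoaveTerracini2024}. To the best of our knowledge, the description of the entire multiplier and its converse are new for general systems of or-constraints, even for $F=0$.

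In Section~\ref{sec:notation}, we collect the geometric tools and define our notion of stationarity. Section~\ref{sec:regularity} deals with regularity, Section~\ref{sec:system} with the optimality system, and Section~\ref{sec:relaxation} with the relaxation. Section~\ref{sec:conclusion} contains some final comments.

\section{Notation and preliminaries}\label{sec:notation}

\subsection{Basic notation}

We write $a_\pm:=\max\{\pm a,0\}$ for $a\in\R$. Euclidean norms are denoted by $|\cdot|$, and $\|y\|_\infty$ is the essential supremum of $|y|$. Furthermore, $B_r(x)$ is an open ball, $\fint$ is a mean value, $e_i$ is a unit coordinate vector, and $\chi_A$ is a characteristic function. The Bouligand tangent cone is $\mathcal T_A(z)$, and $A^\circ$ is the polar cone. The letter $\omega$ always stands for a bounded open subset of $\R^d$, and $H^1(\omega;A)$ contains the $H^1$-maps with values in $A$ almost everywhere. We set $E(u;\omega):=\frac12\int_\omega|\nabla u|^2$.

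A subset of $\R^d$ is \emph{countably rectifiable} if it is covered by countably many Lipschitz graphs of dimension $d-1$. For $d=1$, this means that it is countable. We use three standard facts about the Hausdorff measure $\Hd$, see \cite{EvansGariepy1992} and \cite[Chapters~2, 15, and~16]{Mattila1995}.
\begin{enumerate}[(F1)]
\item $\Hd$-almost every point is a Lebesgue point of a given $H^1_\loc$-function.
\item Suppose that $\mathcal T_A(x)$ lies in a $k$-dimensional subspace $V(x)$ for each $x\in A\subset\R^d$, and let $\varepsilon>0$. Then $A$ splits into countably many pieces, each of which lies on an $\varepsilon$-Lipschitz graph over a $k$-dimensional subspace that is $\varepsilon$-close to $V(x)$ for all $x$ in the piece. If $A$ and $V(\cdot)$ are Borel, the pieces can be chosen Borel.
\item Let $\kappa$ be a Radon measure which vanishes on $\Hd$-null sets, and let $\Gamma$ be a countably rectifiable Borel set. Then $\theta(x):=\lim_{r\downarrow0}\kappa(B_r(x))/(c_{d-1}r^{d-1})$ exists for $\Hd$-a.e.\ $x\in\Gamma$, and $\kappa\res\Gamma=\theta\,\Hd\res\Gamma$. Here, $c_{d-1}$ is the volume of the unit ball of $\R^{d-1}$.
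\end{enumerate}

\subsection{Preliminaries from metric geometry}

We refer to \cite{BridsonHaefliger1999} for CAT(0) spaces. In such a space $(Y,\varrho)$, two points $a,b$ are joined by a unique shortest path $[0,1]\ni\tau\mapsto[a,b]_\tau$ of constant speed, and
\begin{align}
\varrho^2(c,[a,b]_\tau)&\leq(1-\tau)\varrho^2(c,a)+\tau\varrho^2(c,b)-\tau(1-\tau)\varrho^2(a,b),\label{eq:CN}\\
\varrho^2(a,b')+\varrho^2(a',b)&\leq\varrho^2(a,b)+\varrho^2(b,b')+\varrho^2(b',a')+\varrho^2(a',a).\label{eq:quadrilateral}
\end{align}
By Reshetnyak's theorem, see \cite[Section~2.1]{KorevaarSchoen1993}, every geodesic quadrilateral in $Y$ has a planar comparison quadrilateral with the same side lengths such that the distance of any two points on the sides is at most the distance of the corresponding planar points. By Gromov's criterion, a simply connected finite-dimensional cube complex is CAT(0) if any family of edges at a vertex which pairwise span squares spans a cube, see \cite[Theorems~II.4.1 and~II.5.20]{BridsonHaefliger1999}.

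\subsection{The geometry of or-constraints}

For $t\geq0$, we define
\[
K_t:=\{z\in\R^m\,|\,G_l(z)_+H_l(z)_+\leq t\ \text{ for all }l\in\mathcal Q\},\qquad K:=K_0.
\]
The constraints of \eqref{eq:OC} read $u(x)\in K$. Replacing $K$ by $K_t$ gives a problem which we call (OC$(t)$). This is the pointwise version of the relaxation in \cite[Section~5]{Mehlitz2019b}. The set $K_t$ is \emph{solid}: together with $z$, it contains the coordinate box with opposite vertices $0$ and $z$.

Let $S_\tau(z)_i:=(z_i-\tau)_+-(z_i+\tau)_-$ denote soft thresholding at level $\tau\geq0$, and set
\[
R_t(z):=S_{\tau(z)}(z),\qquad
\tau(z):=\max_{l\in\mathcal Q}\tfrac12\Bigl(G_l(z)+H_l(z)-\sqrt{(G_l(z)-H_l(z))^2+4t}\Bigr)_+,
\]
where $\max\varnothing:=0$. Every literal $\ell$ satisfies $\ell(S_\tau(z))_+=(\ell(z)-\tau)_+$, and $\tau(\cdot)$ vanishes on $K_t$. Hence, $R_t$ is a Lipschitz retraction of $\R^m$ onto $K_t$. It is composed of maxima and smooth Lipschitz functions, so $u\mapsto R_t(u)$ is continuous in $H^1$.

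Let $\varrho_t(a,b)$ be the infimum of the Euclidean lengths of all paths from $a$ to $b$ within $K_t$. We omit the index when $t$ is fixed.

\begin{lemma}\label{lem:CAT0}
For each $t\geq0$, $(K_t,\varrho)$ is a complete CAT(0) space, and $|a-b|\leq\varrho(a,b)\leq\sqrt2\,|a-b|$.
\end{lemma}
\begin{proof}
Let $c$ be the componentwise median of $a$, $b$, and $0$. The segments from $a$ to $c$ and from $c$ to $b$ lie in $K_t$ by solidity. Each $c_i$ lies between $a_i$ and $b_i$, so
\begin{equation}\label{eq:median}
\varrho(a,b)\leq|a-c|+|b-c|\leq\sqrt2\,|a-b|.
\end{equation}
In particular, $(K_t,\varrho)$ is complete and geodesic.

For $k\in\N$, let $K^k$ be the set of all $z$ which satisfy $G_l(z)\leq\alpha\lor H_l(z)\leq\beta$ for all $l\in\mathcal Q$ and all $\alpha,\beta\in2^{-k}\N_0$ with $\alpha\beta\geq t$. These sets decrease to $K_t$. Each of them is a star-shaped subcomplex of the cubical grid of width $2^{-k}$, and it contains a grid cube if and only if it contains the center. Consider a cube spanned by some edges at a vertex of $K^k$. A clause involves at most two coordinates. Its truth value at the center of the cube therefore equals its truth value at the center of a face spanned by at most two of these edges. By Gromov's criterion, $K^k$ is CAT(0) in its length metric $\varrho^k$.

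We have $\varrho^k\leq\varrho$ on $K_t$. Shortest paths in $K^k$ between two points of $K_t$ subconverge to a path in $K_t$, and length is lower semicontinuous. Thus, $\varrho^k\to\varrho$ pointwise. The four-point characterization of complete CAT(0) spaces, see \cite[Proposition~II.1.11]{BridsonHaefliger1999}, passes to this limit.
\end{proof}

Let $u\in H^1(\omega;K_t)$ and let $e\in\R^d$ be a unit vector. For $h>0$, the distance $\varrho(u(x+he),u(x))$ lies between $|u(x+he)-u(x)|$ and $\int_0^h|\partial_eu(x+\tau e)|\,d\tau$. Consequently,
\begin{equation}\label{eq:speed}
h^{-1}\varrho(u(\cdot+he),u)\to|\partial_eu|\qquad\text{a.e.\ and in }L^2_\loc(\omega)\text{ as }h\downarrow0.
\end{equation}
The next lemma is a version of \cite[Lemma~2.4.2]{KorevaarSchoen1993} which retains the term expressing strict convexity.

\begin{lemma}\label{lem:interpolation}
Let $u,v\in H^1(\omega;K_t)$, and let $\eta\colon\omega\to[0,1]$ be Lipschitz. Set $D:=\varrho(u,v)$, $w:=[u,v]_\eta$, and $\tilde w:=[v,u]_\eta$. Then $D$, $w$, and $\tilde w$ are of class $H^1$, and almost everywhere
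\begin{align}
|\nabla w|&\leq(1-\eta)|\nabla u|+\eta|\nabla v|+|\nabla\eta|D,\label{eq:interp1}\\
|\nabla w|^2+|\nabla\tilde w|^2&\leq|\nabla u|^2+|\nabla v|^2-2\eta(1-\eta)Q
-(1-2\eta)\nabla\eta\cdot\nabla(D^2)+2|\nabla\eta|^2D^2,\label{eq:interp2}
\end{align}
where $Q:=\sum_{j=1}^d\max\{(|\partial_ju|-|\partial_jv|)^2,(\partial_jD)^2\}$.
\end{lemma}
\begin{proof}
Unprimed quantities are evaluated at $x$ and primed ones at $x+he_j$. Let $a,b,b',a'\in\R^2$ be a comparison quadrilateral for $u,v,v',u'$. Put $A:=a'-a$, $B:=b'-b$, and $P:=b-a$. Reshetnyak's theorem gives
\begin{align*}
\varrho(w,w')&\leq|(1-\eta')A+\eta'B+(\eta'-\eta)P|,\\
\varrho(\tilde w,\tilde w')&\leq|(1-\eta')B+\eta'A-(\eta'-\eta)P|.
\end{align*}
Moreover, $|A-B|\geq\max\{\bigl||A|-|B|\bigr|,|D'-D|\}$. These bounds on difference quotients and \eqref{eq:speed} yield the $H^1$-regularity and \eqref{eq:interp1}. Since $D'^2=|P+B-A|^2$, the squares of the two right-hand sides add up to
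\begin{align*}
&|A|^2+|B|^2-2\eta'(1-\eta')|A-B|^2\\
&\qquad+(\eta'-\eta)(1-2\eta')\bigl(|A-B|^2-(D'^2-D^2)\bigr)+2(\eta'-\eta)^2D^2.
\end{align*}
Dividing by $h^2$, letting $h\downarrow0$, and summing over $j$ proves \eqref{eq:interp2}.
\end{proof}

\subsection{Stationarity}

Shifting a kink of a control by a distance $\varepsilon$ changes the objective by $O(\varepsilon)$, while the control moves by about $\sqrt\varepsilon$ in $H^1$. A first-order condition can detect such a variation only if perturbations are measured in another norm. We use the uniform norm.

\begin{definition}\label{def:B}
Let $t\geq0$. A feasible point $u$ of \textup{(OC$(t)$)} is \emph{\Binf-stationary} if, for each compact set $C\subset\Omega$ and each $\varepsilon>0$, there is $\delta>0$ such that
\[
J(v)\geq J(u)-\varepsilon\|v-u\|_\infty
\]
holds for all feasible $v$ with $v=u$ outside $C$ and $\|v-u\|_\infty\leq\delta$.
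\end{definition}

\begin{definition}
Let $0\leq g\in L^2(\omega)$. A map $u\in H^1(\omega;K_t)$ is \emph{$g$-minimal} in $\omega$ if
\begin{equation}\label{eq:gmin}
E(u;\omega)\leq E(v;\omega)+\int_\omega g\,\varrho(u,v)
\end{equation}
holds for all $v\in H^1(\omega;K_t)$ with $v-u\in H^1_0(\omega;\R^m)$.
\end{definition}

It suffices to check \eqref{eq:gmin} when $v-u$ is bounded and has compact support. Indeed, a general $v$ is the $H^1$-limit of $R_t(u+y_k)$, where $y_k\in C_c^\infty$ tends to $v-u$. Clearly, $g$-minimality is inherited by open subsets.

\begin{lemma}\label{lem:B}
Let $t\geq0$, and let $u$ be feasible for \textup{(OC$(t)$)}.
\begin{enumerate}[(a)]
\item If $u$ is a local minimizer with respect to the $H^1$-norm, then it is \Binf-stationary.
\item If $u$ is \Binf-stationary, then it is $|F'(u)|$-minimal in $\Omega$.
\item If $u$ is continuous, then it suffices to consider continuous $v$ in Definition~\ref{def:B}.
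\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise, there are feasible $v_k$ with $\|v_k-u\|_\infty\to0$ and $J(v_k)<J(u)$. Since $F(v_k)\to F(u)$, we get $\limsup_k\|\nabla v_k\|_{L^2}\leq\|\nabla u\|_{L^2}$. Hence, $v_k\to u$ strongly in $H^1$, which contradicts local minimality.

(b) Let $v-u$ be bounded with compact support, and set $w_\varepsilon:=[u,v]_\varepsilon$. Then $|w_\varepsilon-u|\leq\varepsilon\varrho(u,v)$, and \eqref{eq:interp1} gives
\[
-o(\varepsilon)\leq J(w_\varepsilon)-J(u)\leq\varepsilon\Bigl(E(v;\Omega)-E(u;\Omega)+\int_\Omega|F'(u)|\,\varrho(u,v)\Bigr)+o(\varepsilon).
\]

(c) Let $y_k$ be mollifications of $v-u$. The maps $v_k:=R_t(u+y_k)$ are continuous and feasible, equal $u$ outside a slightly larger compact set, and converge to $v$ in $H^1$. Moreover, $\|v_k-u\|_\infty\leq\operatorname{Lip}(R_t)\|v-u\|_\infty$.
\end{proof}

\section{Regularity of stationary controls}\label{sec:regularity}

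\subsection{Interior estimates}

We start with two consequences of $g$-minimality.

\begin{lemma}\label{lem:variations}
Let $u\in H^1(\omega;K_t)$ be $g$-minimal and $0\leq\eta\in C_c^\infty(\omega)$. For all $v\in H^1(\omega;K_t)$ and $a\in K_t$, we have
\begin{align}
\frac12\int\eta\,(|\nabla u|^2-|\nabla v|^2)&\leq\int(\eta g+|\nabla\eta||\nabla u|)\,\varrho(u,v),\label{eq:weighted}\\
\int\eta\,\bigl(|\nabla u|^2-g\,\varrho(u,a)\bigr)&\leq\frac12\int\Delta\eta\;\varrho^2(u,a).\label{eq:subsolution}
\end{align}
\end{lemma}
\begin{proof}
Insert $[u,v]_{\varepsilon\eta}$ into \eqref{eq:gmin}, apply \eqref{eq:interp1}, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Because of $|\nabla u|(|\nabla v|-|\nabla u|)\leq\frac12(|\nabla v|^2-|\nabla u|^2)$, this gives \eqref{eq:weighted}. For \eqref{eq:subsolution}, take $v\equiv a$ and use \eqref{eq:interp2} instead, noting that $Q\geq|\nabla u|^2$.
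\end{proof}

\begin{lemma}\label{lem:resolvent}
Let $B\subset\R^d$ be a ball, $u\in H^1(B;K_t)$, and $\theta\geq0$. Let $v$ minimize $E(v;B)+\frac\theta2\int_B\varrho^2(u,v)$ among all maps in $H^1(B;K_t)$ with the boundary values of $u$. Then $|\partial_jv|\in H^1_\loc(B)$ for all $j$, and every $0\leq\eta\in C_c^\infty(B)$ satisfies
\begin{equation}\label{eq:Bochner}
\int\eta\sum_{j=1}^d\bigl|\nabla|\partial_jv|\bigr|^2\leq\frac12\int\Delta\eta\,|\nabla v|^2+\frac\theta2\int\eta\,(|\nabla u|^2-|\nabla v|^2).
\end{equation}
\end{lemma}
\begin{proof}
A minimizer exists by the direct method. Fix $k$, and let $u_h$ and $v_h$ be the translates of $u$ and $v$ by $he_k$ for small $h>0$. Set $D:=\varrho(v,v_h)$. We compare $v$ with $w:=[v,v_h]_{\varepsilon\eta}$ and, in the translated problem, $v_h$ with $\tilde w:=[v_h,v]_{\varepsilon\eta}$. By \eqref{eq:CN} and \eqref{eq:quadrilateral},
\[
\varrho^2(u,w)+\varrho^2(u_h,\tilde w)-\varrho^2(u,v)-\varrho^2(u_h,v_h)\leq\varepsilon\eta\bigl(\varrho^2(u,u_h)-D^2\bigr)+2\varepsilon^2\eta^2D^2.
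\]
We add the two minimality inequalities, apply \eqref{eq:interp2}, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This yields
\[
\int\eta\sum_{j=1}^d(|\partial_jv|-|\partial_jv_h|)^2\leq\frac12\int\Delta\eta\;D^2+\frac\theta2\int\eta\,\bigl(\varrho^2(u,u_h)-D^2\bigr).
\]
Now divide by $h^2$, let $h\downarrow0$ using \eqref{eq:speed}, and sum over $k$.
\end{proof}

\begin{theorem}\label{thm:regularity}
Let $t\geq0$, and let $u\in H^1(\omega;K_t)$ be $g$-minimal with $g\in L^s(\omega)$. For concentric balls $B_R\subset B_{2R}\subset\omega$ and each unit vector $e\in\R^d$, we have
\begin{align}
\|\nabla u\|_{L^\infty(B_R)}&\leq C\bigl(R^{-d/2}\|\nabla u\|_{L^2(B_{2R})}+R^{1-d/s}\|g\|_{L^s(B_{2R})}\bigr),\label{eq:Lipschitz}\\
\bigl\|\nabla|\partial_eu|\bigr\|_{L^2(B_R)}&\leq C\bigl(R^{-1}\|\nabla u\|_{L^2(B_{2R})}+\|g\|_{L^2(B_{2R})}\bigr),\label{eq:H2}
\end{align}
where $C$ depends only on $d$ and $s$. In particular, these estimates hold with $g=|F'(u)|$ for each local minimizer and each \Binf-stationary point $u$ of \textup{(OC$(t)$)} with $F'(u)\in L^s$.
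\end{theorem}
\begin{proof}
Fix $x\in B_R$ and $r\leq R$. Let $v$ be given by Lemma~\ref{lem:resolvent} for $B:=B_r(x)$ and $\theta=0$, and let $D$ and $Q$ be as in Lemma~\ref{lem:interpolation}. The midpoint $[u,v]_{1/2}$ has at least the energy of $v$. Thus, \eqref{eq:interp2} with $\eta\equiv\frac12$, \eqref{eq:gmin}, and Poincar\'e's inequality for $D\in H^1_0(B)$ give
\[
\frac12\int_BQ\leq\int_B(|\nabla u|^2-|\nabla v|^2)\leq2\int_BgD\leq Cr\|g\|_{L^2(B)}\|\nabla D\|_{L^2(B)}.
\]
Since $Q\geq|\nabla D|^2$ and $Q\geq(|\nabla u|-|\nabla v|)^2$, we obtain
\[
\bigl\||\nabla u|-|\nabla v|\bigr\|_{L^2(B)}\leq Cr\|g\|_{L^2(B)}.
\]
By \eqref{eq:Bochner}, $|\nabla v|^2$ is subharmonic, so $\fint_{B_{r/2}(x)}|\nabla v|^2\leq\fint_B|\nabla v|^2\leq\fint_B|\nabla u|^2$. Hence, $a(r):=(\fint_{B_r(x)}|\nabla u|^2)^{1/2}$ satisfies
\[
a(r/2)\leq a(r)+Cr^{1-d/s}\|g\|_{L^s(B_{2R})}.
\]
Summation over $r=2^{-k}R$ proves \eqref{eq:Lipschitz} at all Lebesgue points of $|\nabla u|^2$.

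Next, let $v_\theta$ be given by Lemma~\ref{lem:resolvent} for $B:=B_{2R}$ and $\theta>0$, and set $D_\theta:=\varrho(u,v_\theta)$. With all norms taken in $L^2(B)$, we have
\[
E(v_\theta;B)+\tfrac\theta2\|D_\theta\|^2\leq E(u;B)\leq E(v_\theta;B)+\|g\|\|D_\theta\|.
\]
It follows that $\theta\|D_\theta\|\leq2\|g\|$ and $\|\nabla v_\theta\|\leq\|\nabla u\|$. Therefore, $v_\theta\to u$ strongly in $H^1(B)$ as $\theta\to\infty$. Choose a cutoff function $\eta$ with $\eta=1$ on $B_R$, $|\nabla\eta|\leq C/R$, and $|\Delta\eta|\leq C/R^2$. Combining \eqref{eq:Bochner} and \eqref{eq:weighted}, we find
\[
\int_{B_R}\bigl|\nabla|\partial_1v_\theta|\bigr|^2\leq CR^{-2}\|\nabla u\|^2+2\|g\|\bigl(\|g\|+CR^{-1}\|\nabla u\|\bigr).
\]
Letting $\theta\to\infty$ gives \eqref{eq:H2} for $e=e_1$, and a rotation of $\R^d$ gives the general case. The last assertion follows from Lemma~\ref{lem:B}.
\end{proof}

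By polarization, the Gram matrix $(\partial_ju\cdot\partial_ku)_{j,k}$ belongs to $H^1_\loc\cap L^\infty_\loc$. This fact will determine the structure of the multipliers.

\subsection{Longer clauses}

A \emph{sign clause} is a condition $\ell_1(z)\leq0\lor\dots\lor\ell_k(z)\leq0$ with literals $\ell_1,\dots,\ell_k$ and $k\geq1$. Cardinality constraints, for instance, are systems of sign clauses. The following result shows that Lipschitz regularity characterizes or-constraints among all such systems.

\begin{theorem}\label{thm:dichotomy}
Let $\widehat K\subset\R^m$ be the solution set of a system of sign clauses, and suppose that it is not the solution set of a system of sign clauses of length at most two. Let $\Omega\subset\R^2$ be the unit disc. Then there is $u^*\in H^1(\Omega;\widehat K)$ which minimizes $E(\cdot\,;\Omega)$ in $H^1(\Omega;\widehat K)$ for its boundary values and is not H\"older continuous at $0$ with any exponent larger than $3/4$.
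\end{theorem}
\begin{proof}
Call a set of literals \emph{forbidden} if its members are never simultaneously positive on $\widehat K$. A point lies in $\widehat K$ if and only if the set of its positive literals is not forbidden. Thus, $\widehat K$ is described by the clauses belonging to the minimal forbidden sets, and one of these has $k\geq3$ elements. By minimality, it does not contain two opposite literals. After permuting and reflecting coordinates, it is $\{z_1,\dots,z_k\}$.

We use polar coordinates $(r,\vartheta)$ and set $\vartheta_j:=2\pi j/3$. For $j=1,2,3$, let
\[
u^*_j:=r^{3/4}\sin\bigl(\tfrac34(\vartheta-\vartheta_j)\bigr)\quad\text{for }\vartheta\in[\vartheta_j,\vartheta_j+\tfrac{4\pi}3],
\]
and let $u_j^*:=0$ on the remaining sector. Set $u_j^*:=M$ for $4\leq j\leq k$, where $M>0$ is chosen below, and $u^*_j:=0$ for $j>k$. In the sequel, the first three indices are read modulo $3$. On the sector between $\vartheta_{j+1}$ and $\vartheta_{j+2}$, the component $u^*_{j+2}$ vanishes and $u^*_j+\mathrm iu^*_{j+1}$ is holomorphic. In particular, $u^*$ takes values in $\widehat K$.

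Let $v$ be a minimizer with the boundary values of $u^*$, and extend $y:=v-u^*$ by zero. We claim that $\|y\|_\infty\leq C_0$, where all constants are independent of $M$. Soft thresholding at the level of the $\ell^\infty$-distance to $\widehat K$ is a Lipschitz retraction $\widehat R$ onto $\widehat K$. For a ball $B_r=B_r(x)$ with $r\leq1$, choose $\zeta\in C_c^\infty(B_r)$ with $0\leq\zeta\leq1$, $\zeta=1$ on $B_{r/2}$, and $|\nabla\zeta|\leq C/r$. If $B_r\subset\Omega$, let $c$ be the mean of $y$ over $B_{2r}\setminus B_{r/2}$. Otherwise, $y$ vanishes on a fixed fraction of this annulus, and we let $c:=0$. We compare $v$ with $\widehat R(v-\zeta(y-c))$ and use Poincar\'e's inequality on the annulus as well as $|\nabla u^*(x)|\leq C|x|^{-1/4}$. For $\Phi(r):=\int_{B_r}|\nabla y|^2$, this gives
\[
\Phi(r/2)\leq C\bigl(\Phi(2r)-\Phi(r/2)\bigr)+Cr^{3/2},
\]
that is, $\Phi(r/2)\leq\frac C{C+1}\Phi(2r)+r^{3/2}$. Since $\|\nabla y\|_{L^2}\leq2\|\nabla u^*\|_{L^2}$, iteration yields $\Phi(r)\leq Cr^{2\alpha}$ for some $\alpha>0$. Morrey's Dirichlet growth theorem proves the claim.

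Choose $M>C_0$. Then $v_4,\dots,v_k$ are positive, so almost everywhere one of the functions $w_j:=(v_j)_+$, $j=1,2,3$, vanishes together with its gradient. Integrals of Jacobian determinants depend only on boundary values. Therefore,
\[
E(v;\Omega)\geq\sum_{j=1}^3\int_\Omega\det(\nabla w_j,\nabla w_{j+1})=\sum_{j=1}^3\int_\Omega\det(\nabla u^*_j,\nabla u^*_{j+1})=E(u^*;\Omega),
\]
where the last equality holds by the Cauchy--Riemann equations. Thus, $u^*$ is a minimizer.
\end{proof}

\section{The optimality system}\label{sec:system}

In this section, $t=0$. Membership in $K$ depends only on the signs of the components. For a sign pattern $\sigma\in K\cap\{-1,0,1\}^m$, we set $Z=Z(\sigma):=\{i\,|\,\sigma_i=0\}$, regard $\R^Z$ as a subspace of $\R^m$, and define
\[
K_\sigma:=\{y\in\R^Z\,|\,\sigma+y\in K\}.
\]
This cone is again described by or-constraints, so all previous results apply to it. Its length metric is denoted by $\varrho_\sigma$. If $z\in K$ has sign pattern $\sigma$, then $\mathcal T_K(z)=K_\sigma\times\R^{Z^c}$, and $K$ coincides with $z+\mathcal T_K(z)$ near $z$.

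\begin{definition}\label{def:refraction}
Let $u\colon\Omega\to K$ be continuous, and let $u(x)$ have sign pattern $\sigma$. We call $x$ a \emph{refraction point} of $u$ if there are a unit vector $\nn\in\R^d$ and nonzero vectors $a^+,a^-\in K_\sigma$ such that
\[
u_Z(x+h)=(h\cdot\nn)_+\,a^++(h\cdot\nn)_-\,a^-+o(|h|)
\]
and the \emph{refraction law}
\begin{equation}\label{eq:refraction}
|a^+|=|a^-|=\tfrac12\varrho_\sigma(a^+,a^-)
\end{equation}
hold. In this case, we set $j(x):=a^++a^-\in\R^m$.
\end{definition}

The vector $j(x)$ is the jump of the normal derivative and does not depend on the orientation of $\nn$. Condition \eqref{eq:refraction} says that the broken line $\tau\mapsto\tau_+a^++\tau_-a^-$ is a shortest path in $K_\sigma$ traversed at constant speed. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\bar u$ be feasible for \eqref{eq:OC}, and let $p:=F'(\bar u)\in L^s(\Omega;\R^m)$. The following statements are equivalent.
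\begin{enumerate}[(a)]
\item The point $\bar u$ is \Binf-stationary.
\item The map $\bar u$ is locally Lipschitz continuous. There are $\lambda\in L^s(\Omega;\R^m)$ and a countably rectifiable Borel set $\Gamma$ of refraction points of $\bar u$ such that $j\,\Hd\res\Gamma$ is a Radon measure and
\begin{align}
&0=-\Delta\bar u+p+\lambda+j\,\Hd\res\Gamma&&\text{in the sense of distributions on }\Omega,\label{eq:system}\\
&\lambda(x)\in\mathcal T_K(\bar u(x))^\circ&&\text{a.e.\ on }\Omega.\label{eq:Sstat}
\end{align}
\end{enumerate}
In particular, (b) holds if $\bar u$ is a local minimizer of \eqref{eq:OC}.
\end{theorem}

\subsection{Necessity}

We derive \eqref{eq:system} under assumptions which will also cover limits of the relaxation.

\begin{proposition}\label{prop:structure}
Let $u\in H^1(\Omega;K)$ be $g$-minimal with $g\in L^s$, so that $u$ is locally Lipschitz continuous. Suppose that $\Delta u_i=p_i$ holds in the open set $\{u_i\neq0\}$ for each $i$, where $p\in L^s$. Then $u$ satisfies \eqref{eq:system} with $\lambda_i:=-p_i\chi_{\{u_i=0\}}$ and a set $\Gamma$ as in Theorem~\ref{thm:main}.
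\end{proposition}
\begin{proof}
\emph{Step 1: the measures.} For a literal $\ell$, set $w:=\ell(u)$ and
\[
\kappa_\ell:=\Delta(w_+)-\ell(p)\chi_{\{w>0\}}.
\]
Let $0\leq\varphi\in C_c^\infty(\Omega)$. We test the equation $\Delta w=\ell(p)$ in $\{w>0\}$ with $\min\{w_+,\varepsilon\varphi\}$ and divide by $\varepsilon$. Dominated convergence gives
\begin{equation}\label{eq:kappa}
\langle\kappa_\ell,\varphi\rangle=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_{\{0<w<\varepsilon\varphi\}}|\nabla w|^2.
\end{equation}
Thus, $\kappa_\ell$ is a nonnegative Radon measure, and it is supported in $\{w=0\}$. As $w$ is locally Lipschitz and
\begin{equation}\label{eq:small_forcing}
r\fint_{B_r(x)}(|p|+g)\leq Cr^{1-d/s},
\end{equation}
testing with cutoff functions shows $\kappa_\ell(B_r(x))\leq Cr^{d-1}$ locally uniformly. Hence, $\kappa_\ell$ vanishes on $\Hd$-null sets. By definition,
\begin{equation}\label{eq:Laplace}
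\Delta u_i=p_i+\lambda_i+\kappa_{z_i}-\kappa_{-z_i}.
\end{equation}

For a sign pattern $\sigma$, consider the sets
\[
\omega_\sigma:=\{x\in\Omega\,|\,\sigma_iu_i(x)>0\text{ for all }i\notin Z\},\qquad
\Omega_\sigma:=\{x\in\omega_\sigma\,|\,u_Z(x)=0\}.
\]
The sets $\omega_\sigma$ are open, and the sets $\Omega_\sigma$ form a partition of $\Omega$. We fix $\sigma$ and determine $\kappa_\ell\res\Omega_\sigma$. This measure is zero unless $\ell$ belongs to a coordinate in $Z$, which we assume from now on.

The map $y:=u_Z$ is $g$-minimal in $\omega_\sigma$ with values in $K_\sigma$. Indeed, a competitor $y'$ yields the competitor $(y',u_{Z^c})$ for $u$, whose $\varrho$-distance to $u$ is at most $\varrho_\sigma(y,y')$. By Theorem~\ref{thm:regularity}, the function $f:=|\nabla y|$ and the Gram matrix $A:=(\partial_ky\cdot\partial_{k'}y)_{k,k'}$ belong to $H^1_\loc(\omega_\sigma)$. In view of (F1), it suffices to consider Lebesgue points of $A$.

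\emph{Step 2: points with $A=0$ carry no mass.} Let $N$ be the set of Lebesgue points in $\Omega_\sigma$ at which $A$ has the value $0$. For $0\leq\varphi\in C_c^\infty(\omega_\sigma)$, set $\psi_k:=\varphi\,(1-kf)_+$. The mollifications of $\psi_k$ converge to $\psi_k$ in $H^1$ and to $\varphi$ at every point of $N$. Fatou's lemma yields
\[
\int_N\varphi\,d\kappa_\ell\leq-\int\nabla(w_+)\cdot\nabla\psi_k-\int_{\{w>0\}}\ell(p)\psi_k.
\]
Since $|\nabla w|\leq f$, the first term is bounded in absolute value by
\[
\frac1k\int|\nabla\varphi|+\int_{\{0<f<1/k\}}\varphi\,|\nabla f|,
\]
which tends to zero. The second term tends to $-\int_{\{w>0,\,f=0\}}\ell(p)\varphi$. This integral vanishes, because $w$ is of class $H^2_\loc$ in $\{w>0\}$, so that $\ell(p)=\Delta w=0$ a.e.\ on $\{w>0,\nabla w=0\}$. Thus, $\kappa_\ell(N)=0$.

\emph{Step 3: the remaining points form a rectifiable set.} Let $x\in\Omega_\sigma$ be a Lebesgue point of $A$ with value $A_0\neq0$. The maps $y_r(h):=y(x+rh)/r$ are uniformly Lipschitz on bounded sets as $r\downarrow0$. Let $y_0$ be a locally uniform limit along some sequence. Weak lower semicontinuity gives $|\partial_ey_0|^2\leq e^\top A_0e$ a.e.\ for each $e\in\R^d$, and hence $|y_0(h)|^2\leq h^\top A_0h$.

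From \eqref{eq:Laplace} and the supports of the measures, we get $\Delta|y|^2=2\operatorname{tr}A+2p_Z\cdot y$. By \eqref{eq:small_forcing}, it follows that $\Delta|y_0|^2=2\operatorname{tr}A_0$. Consequently, $h^\top A_0h-|y_0(h)|^2$ is harmonic, nonnegative, and zero at the origin. It therefore vanishes identically. Since the sequence was arbitrary,
\begin{equation}\label{eq:modulus}
|y(x+h)|^2=h^\top A_0h+o(|h|^2).
\end{equation}
In particular, $\mathcal T_{\Omega_\sigma}(x)\subset\ker A_0$. By (F2), the points where $A_0$ has rank at least two form an $\Hd$-null set, and the points where it has rank one form a countably rectifiable Borel set $\Gamma_\sigma$. We conclude that $\kappa_\ell\res\Omega_\sigma=\kappa_\ell\res\Gamma_\sigma$.

\emph{Step 4: the refraction law.} Let $x\in\Gamma_\sigma$, and write $A_0=c^2\nn\nn^\top$ with $c>0$ and $|\nn|=1$. Each limit $y_0$ depends only on $\tau:=h\cdot\nn$, has speed at most $c$, and satisfies $|y_0(\tau)|=c|\tau|$. Hence,
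\[
y_0(\tau)=\tau_+a^++\tau_-a^-\qquad\text{with }a^\pm\in K_\sigma\text{ and }|a^\pm|=c.
\]
We apply \eqref{eq:subsolution} to $y$ and the point $ra^+$, rescale, and pass to the limit using \eqref{eq:small_forcing} and $|\nabla y_r|^2\to c^2$ in $L^1_\loc$. This shows that
\[
\tau\mapsto\varrho_\sigma^2(y_0(\tau),a^+)-c^2(\tau-1)^2
\]
is convex. This function vanishes for $\tau\geq0$, so it is nonnegative at $\tau=-1$. Thus, $\varrho_\sigma(a^-,a^+)\geq2c$, and the path through the origin shows that equality holds. This is \eqref{eq:refraction}. Moreover, no literal is positive at both $a^+$ and $a^-$, since otherwise the first inequality in \eqref{eq:median} would give $\varrho_\sigma(a^-,a^+)<2c$.

\emph{Step 5: uniqueness of the limit.} We remove from $\Gamma_\sigma$ a Borel $\Hd$-null set such that all densities $\theta_\ell(x)$ of the measures $\kappa_\ell$ from (F3) exist. Along a sequence with $y_r\to y_0$, the measures $r^{1-d}\kappa_\ell(x+r\,\cdot)$ converge weakly to
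\[
\Delta(\ell(y_0)_+)=\bigl(\ell(a^+)_++\ell(a^-)_+\bigr)\,\Hd\res\nn^\perp.
\]
Therefore, $\ell(a^+)_++\ell(a^-)_+=\theta_\ell(x)$ for all $\ell$. One of the two summands is zero by Step~4, so only finitely many pairs $(a^+,a^-)$ can occur at $x$. The curve $r\mapsto y_r$ is continuous and relatively compact in $C(\overline{B_1})$, so its set of cluster points as $r\downarrow0$ is connected. It is thus a singleton, and $x$ is a refraction point. Finally, $\theta_{z_i}(x)-\theta_{-z_i}(x)=a_i^++a_i^-$. Together with (F3) and \eqref{eq:Laplace}, this proves \eqref{eq:system} for $\Gamma:=\bigcup_\sigma\Gamma_\sigma$.
\end{proof}

If $\bar u$ satisfies \eqref{eq:system} with $p=F'(\bar u)$, then all continuous $y\in H^1(\Omega;\R^m)$ with compact support satisfy
\begin{equation}\label{eq:expansion}
J(\bar u+y)-J(\bar u)=\frac12\int_\Omega|\nabla y|^2-\int_\Omega\lambda\cdot y-\int_\Gamma j\cdot y\,d\Hd+o(\|y\|_\infty).
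\end{equation}
We use this identity for both implications.

\begin{proof}[Proof of Theorem~\ref{thm:main}, (a)$\Longrightarrow$(b)]
By Lemma~\ref{lem:B} and Theorem~\ref{thm:regularity}, $\bar u$ is $|p|$-minimal and locally Lipschitz continuous. For $\varphi\in C_c^\infty(\{\bar u_i\neq0\})$, the control $\bar u+\varepsilon\varphi e_i$ is feasible if $|\varepsilon|$ is small. Hence, $\Delta\bar u_i=p_i$ in $\{\bar u_i\neq0\}$, and Proposition~\ref{prop:structure} yields \eqref{eq:system}. We keep the notation of its proof and set $\kappa:=\sum_\ell\kappa_\ell$.

On $\Omega_\sigma$, we have $\lambda\in\R^Z$. By solidity, each element of $K_\sigma$ is a nonnegative combination of those vectors $b=\pm e_i$ which belong to $K_\sigma$. For \eqref{eq:Sstat}, it thus suffices to show $\lambda\cdot b\leq0$ a.e.\ on $\Omega_\sigma$ for each such $b$. Given $0\leq\varphi\in C_c^\infty(\omega_\sigma)$, we replace $\bar u_Z$ by
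\[
S_{\varepsilon\varphi}(\bar u_Z)+\bigl(\varepsilon\varphi-\max\nolimits_{i\in Z}|\bar u_i|\bigr)_+\,b
\]
and call the new control $\bar u+y_\varepsilon$. On $\omega_\sigma$, both summands belong to $K_\sigma$, and at each point one of them vanishes. Hence, $\bar u+y_\varepsilon$ is feasible. We have $|y_\varepsilon|\leq C\varepsilon\varphi$ everywhere, $y_\varepsilon=\varepsilon\varphi b$ on $\Omega_\sigma$, and
\[
|\nabla y_\varepsilon|^2\leq C\varepsilon^2|\nabla\varphi|^2+C\sum_\ell\chi_{\{0<\ell(\bar u)<\varepsilon\varphi\}}|\nabla\ell(\bar u)|^2.
\]
We divide \eqref{eq:expansion} by $\varepsilon$ and use \eqref{eq:kappa} and \Binf-stationarity. This gives
\[
\int_{\Omega_\sigma}\varphi\,\lambda\cdot b\leq C\int_{\omega_\sigma\setminus\Omega_\sigma}\varphi\,|\lambda|+C\int\varphi\,d\kappa,
\]
where $C$ does not depend on $\varphi$. This is an inequality between measures on $\omega_\sigma$. The right-hand side vanishes on $\Omega_\sigma\setminus\Gamma$, and $\Gamma$ is a Lebesgue null set. Thus, $\lambda\cdot b\leq0$ a.e.\ on $\Omega_\sigma$.
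\end{proof}

\subsection{Sufficiency}

The surface integral in \eqref{eq:expansion} can have the unfavorable sign and be of first order. The refraction law ensures that the Dirichlet term compensates for it.

\begin{lemma}\label{lem:line}
Let $a^\pm\in K_\sigma$ satisfy \eqref{eq:refraction}, and set $\gamma(\tau):=\tau_+a^++\tau_-a^-$. Let $Y\colon\R\to\R^Z$ be bounded and continuous with $Y'\in L^2$, and suppose that $\gamma+Y$ takes values in $K_\sigma$. Then
\[
(a^++a^-)\cdot Y(0)\leq\frac12\int_\R|Y'|^2.
\]
\end{lemma}
\begin{proof}
Let $\zeta_T(\tau):=\min\{1,(2-|\tau|/T)_+\}$. If $T$ is large and $T<|\tau|<2T$, then $\gamma+\zeta_TY$ and $\gamma+Y$ have the same sign pattern. Thus, $\gamma+\zeta_TY$ is a path in $K_\sigma$ which has the same end points as $\gamma$ on $[-2T,2T]$. Being a shortest path of constant speed, $\gamma$ has the least energy among such paths. This means
\[
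0\leq\int\gamma'\cdot(\zeta_TY)'+\frac12\int|(\zeta_TY)'|^2=-(a^++a^-)\cdot Y(0)+\frac12\int|(\zeta_TY)'|^2.
\]
Now let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (b)$\Longrightarrow$(a)]
Let $\bar u+y_k$ be feasible, where all $y_k$ vanish outside a compact set $C\subset\Omega$ and $0<\delta_k:=\|y_k\|_\infty\to0$. By Lemma~\ref{lem:B}, we may assume that $y_k$ is continuous. For each $x$, we have $y_k(x)\in\mathcal T_K(\bar u(x))$ if $k$ is large. By \eqref{eq:Sstat} and dominated convergence, $\int(\lambda\cdot y_k)_+=o(\delta_k)$. In view of \eqref{eq:expansion}, it remains to prove
\begin{equation}\label{eq:goal}
\limsup_{k\to\infty}\frac1{\delta_k}\Bigl(\int_\Gamma j\cdot y_k\,d\Hd-\frac12\int_\Omega|\nabla y_k|^2\Bigr)\leq0.
\end{equation}

First, we fix $x\in\Gamma$, $r>0$, and a unit vector $e$ with $\nn\cdot e>0$. We extend $y_k$ by zero and suppose that all $y_k$ are of class $H^1$ on the line $x+\R e$. We claim that
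\begin{equation}\label{eq:goal_line}
\limsup_{k\to\infty}\frac1{\delta_k}\Bigl((\nn\cdot e)\,j(x)\cdot y_k(x)-\frac12\int_{-r}^r|\partial_ey_k(x+\tau e)|^2\,d\tau\Bigr)\leq0.
\end{equation}
Otherwise, the expression exceeds a positive constant along a subsequence. The maps $Y_k(\tau):=\delta_k^{-1}(y_k)_Z(x+\delta_k\tau e)$ then satisfy $|Y_k|\leq1$ and $\int_{\{|\tau|<r/\delta_k\}}|Y_k'|^2\leq2|j(x)|$. A further subsequence converges locally uniformly and weakly in $H^1_\loc$ to some $Y$. By Definition~\ref{def:refraction} and feasibility,
\[
(\nn\cdot e)(\tau_+a^++\tau_-a^-)+Y(\tau)\in K_\sigma\qquad\text{for all }\tau\in\R.
\]
The vectors $(\nn\cdot e)a^\pm$ also satisfy \eqref{eq:refraction}. Lemma~\ref{lem:line} and weak lower semicontinuity now yield a contradiction.

Next, fix $\varepsilon\in(0,1)$ and let $\mathfrak m:=|j|\,\Hd\res(\Gamma\cap C)$, which is a finite measure. At a refraction point, the tangent cone to the set of points with the same sign pattern lies in $\nn^\perp$. By (F2) and inner regularity, we find finitely many disjoint compact sets $\Sigma\subset\Gamma\cap C$ which carry all but $\varepsilon$ of the mass of $\mathfrak m$ and have the following property. Each $\Sigma$ lies on an $\varepsilon$-Lipschitz graph over some hyperplane $e^\perp$, and $\nn\cdot e\geq1-\varepsilon$ holds on $\Sigma$ for a suitable orientation of $\nn$. We choose $r$ so small that the neighborhoods $\Sigma+B_r(0)$ are disjoint.

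We integrate \eqref{eq:goal_line} over the projection of $\Sigma$ onto $e^\perp$. The integrands are uniformly bounded from above because $\bar u$ is locally Lipschitz, so Fatou's lemma applies. The Jacobian of the projection lies in $[1-\varepsilon,1]$. Together with $|y_k|\leq\delta_k$, this gives
\[
\limsup_{k\to\infty}\frac1{\delta_k}\Bigl(\int_\Sigma j\cdot y_k\,d\Hd-\frac12\int_{\Sigma+B_r(0)}|\nabla y_k|^2\Bigr)\leq2\varepsilon\,\mathfrak m(\Sigma).
\]
After summation over all $\Sigma$, the left-hand side of \eqref{eq:goal} is at most $\varepsilon+2\varepsilon\,\mathfrak m(C)$. Since $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

For $F=0$, Theorem~\ref{thm:main} and Lemma~\ref{lem:B} show that statement (b) of the theorem characterizes the \emph{global} minimizers with prescribed boundary values.

\subsection{A single or-constraint}

We now consider the constraint $u_1\leq0\lor u_2\leq0$ with $m=2$. Up to a change of sign, this is the constraint of \cite[Section~6.2.3]{Mehlitz2019b}. Its multipliers are $(\mu,\nu):=\Delta\bar u-p$. We call $\bar u$ M-stationary if $\mu$ and $\nu$ are mutually singular, which is the counterpart of $\mu_l\nu_l=0$ for measures. We call it S-stationary if both measures vanish on the biactive set $\{\bar u=0\}$.

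\begin{corollary}\label{cor:single}
In this setting, let $\bar u$ be a local minimizer with $p=F'(\bar u)\in L^s$. Then $\mu$ and $\nu$ are nonnegative Radon measures with the following properties.
\begin{enumerate}[(a)]
\item Their absolutely continuous parts are concentrated on $\{\bar u_1=0<\bar u_2\}$ and $\{\bar u_2=0<\bar u_1\}$, respectively.
\item Their singular parts are concentrated on the biactive set and are absolutely continuous with respect to each other.
\end{enumerate}
Consequently, M-stationarity, S-stationarity, and $\bar u\in W^{2,s}_\loc(\Omega;\R^2)$ are equivalent.
\end{corollary}
\begin{proof}
Condition \eqref{eq:Sstat} gives $\lambda\geq0$ and (a). Let $x\in\Gamma$ and $c:=|a^\pm|$. If the segment from $a^-$ to $a^+$ lies in $K_\sigma$, then \eqref{eq:refraction} yields $|a^+-a^-|=2c$, i.e.\ $j(x)=0$. Otherwise, $K_\sigma$ is not convex. Then $\bar u(x)=0$, and the segment meets the open positive quadrant. After exchanging $a^+$ and $a^-$ if necessary, this means
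\[
a^+=c\,(\cos\alpha,-\sin\alpha),\qquad a^-=c\,(-\sin\beta,\cos\beta),\qquad\alpha,\beta\geq0,\quad\alpha+\beta<\tfrac\pi2.
\]
Both components of $j(x)=c\,(\cos\alpha-\sin\beta,\cos\beta-\sin\alpha)$ are positive, which proves (b). Each of the three final properties holds exactly if the singular parts vanish. For the third one, this follows from interior elliptic regularity.
\end{proof}

The next example shows that surface multipliers occur and that Lipschitz continuity cannot be improved to differentiability.

\begin{example}\label{ex:kink}
Let $\Omega=(-1,1)$ and $F=0$, and prescribe $u(-1)=(1,0)$ and $u(1)=(0,1)$. For $c\in(-1,1)$, the control
\[
u^c(x):=\Bigl(\frac{(c-x)_+}{1+c},\frac{(x-c)_+}{1-c}\Bigr)
\]
is feasible. Its multipliers are Dirac measures at $c$ with the positive weights $1/(1+c)$ and $1/(1-c)$. The refraction law holds only for $c=0$. The control $u^0$ is the shortest path at constant speed and hence the unique global minimizer. It is not M-stationary.

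In contrast, $-J'(u^c)$ is a Fr\'echet normal to the feasible set in $H^1$ for \emph{every} $c$. To see this, let $u^c+y$ be feasible. The sets on which its first and second component are nonpositive are closed and nonempty, and they cover $[-1,1]$. Thus, they have a common point $x'$. There, we have $y(x')\leq0$ and $|x'-c|\leq2\|y\|_\infty$. It follows that $y_i(c)\leq|x'-c|^{1/2}\|y'\|_{L^2}\leq C\|y\|_{H^1}^{3/2}$, and therefore
\[
J'(u^c)y=-\frac{y_1(c)}{1+c}-\frac{y_2(c)}{1-c}\geq-o(\|y\|_{H^1}).
\]
\end{example}

\section{Limits of the Scholtes-type relaxation}\label{sec:relaxation}

Let $t>0$. We call a continuous feasible point $u$ of (OC$(t)$) a \emph{KKT point} if there are nonnegative Radon measures $\xi_l$ on $\Omega$, supported in $\{G_l(u)_+H_l(u)_+=t\}$, such that
\[
0=-\Delta u+F'(u)+\sum_{l\in\mathcal Q}\bigl(H_l(u)\nabla G_l+G_l(u)\nabla H_l\bigr)\,\xi_l\qquad\text{in }\Omega.
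\]
The offset Kanzow--Schwartz function and the smoothed Fischer--Burmeister function from \cite{Mehlitz2019b} both lead to this notion, since their gradients are positive multiples of each other on the active set.

\begin{lemma}\label{lem:KKT}
For $t>0$, every KKT point of \textup{(OC$(t)$)} is \Binf-stationary.
\end{lemma}
\begin{proof}
Let $u+y$ be feasible, where $y$ is continuous and supported in a fixed compact set $C$. On $C\cap\operatorname{supp}\xi_l$, the functions $G_l(u)$ and $H_l(u)$ have a positive lower bound. If $\|y\|_\infty$ is small, feasibility therefore gives $H_l(u)G_l(y)+G_l(u)H_l(y)\leq\|y\|_\infty^2$ on this set. Testing the KKT equation with $y$, we obtain
\[
J(u+y)-J(u)\geq-\|y\|_\infty^2\sum_{l\in\mathcal Q}\xi_l(C)-o(\|y\|_\infty).
\]
The assertion follows from Lemma~\ref{lem:B}(c).
\end{proof}

\begin{theorem}\label{thm:relaxation}
Let $t_k\downarrow0$, and let $u_k$ be a KKT point, a local minimizer, or any other \Binf-stationary point of \textup{(OC$(t_k)$)}. Suppose that $u_k$ converges weakly in $H^1$ to $\bar u$ and that $p_k:=F'(u_k)$ is bounded in $L^s$. Then the following statements hold.
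\begin{enumerate}[(a)]
\item The controls $u_k$ are Lipschitz continuous on compact subsets of $\Omega$, uniformly in $k$. They converge to $\bar u$ locally uniformly and strongly in $H^1_\loc$, and $\bar u$ is feasible for \eqref{eq:OC}.
\item The limit satisfies \eqref{eq:system} with $p:=F'(\bar u)$, some $\lambda\in L^s$, and a countably rectifiable set $\Gamma$ of refraction points.
\item The function $\lambda$ satisfies the sign conditions of W-stationarity. That is, for a.e.\ $x$, we have $\lambda(x)=\sum_l(\mu_l\nabla G_l+\nu_l\nabla H_l)$ with $\mu_l,\nu_l\geq0$, where $\mu_l=0$ unless $G_l(\bar u(x))=0\leq H_l(\bar u(x))$, and $\nu_l=0$ unless $H_l(\bar u(x))=0\leq G_l(\bar u(x))$.
\item If all biactive sets $\{G_l(\bar u)=H_l(\bar u)=0\}$ have Lebesgue measure zero, then $\bar u$ is \Binf-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:B} and~\ref{lem:KKT}, $u_k$ is \Binf-stationary and $|p_k|$-minimal. The constant in \eqref{eq:Lipschitz} does not depend on $t_k$. This gives the uniform Lipschitz bound, locally uniform convergence, and feasibility of $\bar u$. Moreover, $u_k\to\bar u$ and $p_k\to p$ in $L^2(\Omega)$, and $p\in L^s$.

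For $v\in H^1(\Omega;K)$, we have $\varrho_{t_k}(u_k,v)\leq\varrho_0(\bar u,v)+\sqrt2\,|u_k-\bar u|$. Thus, \eqref{eq:weighted} yields
\[
\frac12\int\eta\,(|\nabla u_k|^2-|\nabla v|^2)\leq\int(\eta|p_k|+|\nabla\eta||\nabla u_k|)\,\varrho_0(\bar u,v)+o(1).
\]
The choice $v=\bar u$ proves strong convergence in $H^1_\loc$ and completes (a). If $v-\bar u$ has compact support, we take $\eta=1$ near this support and conclude that $\bar u$ is $|p|$-minimal.

For (b), it remains to verify the equation required in Proposition~\ref{prop:structure}. Let $B$ be a ball which is compactly contained in $\{\bar u_i>0\}$. The case $\bar u_i<0$ is symmetric. There is $c>0$ such that $u_{k,i}\geq c>\sqrt{t_k}$ on $B$ for large $k$. Let $\varphi,\zeta\in C_c^\infty(B)$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $\operatorname{supp}\varphi$. Let $T_k$ be the componentwise truncation at $\pm\sqrt{t_k}$, and set
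\[
y_k:=\varphi e_i-\gamma\,\zeta\,T_k(u_k),\qquad\gamma:=\|\varphi\|_\infty/c.
\]
We claim that $u_k+\varepsilon y_k$ is feasible for small $\varepsilon>0$. The only literal whose positive part can grow is $z_i$. It grows only on $\operatorname{supp}\varphi$, and at most by the factor $1+\varepsilon\gamma$. On this set, the positive part of each literal paired with $z_i$ is at most $t_k/c<\sqrt{t_k}$, so it is multiplied by $1-\varepsilon\gamma$. Hence, no product increases, which proves the claim.

Stationarity now gives $J'(u_k)y_k\geq0$. Since the inner product of $\nabla u_k$ and $\nabla T_k(u_k)$ is nonnegative, we obtain
\[
\int(\nabla u_{k,i}\cdot\nabla\varphi+p_{k,i}\varphi)\geq-C\sqrt{t_k}.
\]
Passing to the limit and replacing $\varphi$ by $-\varphi$, we find $\Delta\bar u_i=p_i$ in $B$. Proposition~\ref{prop:structure} yields (b) with $\lambda_i=-p_i\chi_{\{\bar u_i=0\}}$.

For (c), fix a sign pattern $\sigma$ and a literal $\ell(z)=b\cdot z$ with $\ell(\sigma)=0$. Suppose that, in every constraint containing $\ell$, the other literal is negative at $\sigma$. For $0\leq\varphi\in C_c^\infty(\omega_\sigma)$ and large $k$, the control $u_k+\varepsilon\varphi b$ is then feasible for all $\varepsilon>0$. In the limit, we get $b\cdot(\Delta\bar u-p)\leq0$ in $\omega_\sigma$. The absolutely continuous part of this inequality is $b\cdot\lambda\leq0$. Consequently, for a.e.\ $x$ and each $i$ with $\lambda_i(x)\neq0$, the literal $\operatorname{sgn}(\lambda_i(x))\,z_i$ vanishes at $\bar u(x)$ and occurs in a constraint whose other literal is nonnegative there. This gives the representation in (c).

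Under the assumption of (d), this other literal is positive for a.e.\ $x$. Hence, $\operatorname{sgn}(\lambda_i(x))\,e_i\in\mathcal T_K(\bar u(x))^\circ$. Thus, \eqref{eq:Sstat} holds, and Theorem~\ref{thm:main} applies.
\end{proof}

In Example~\ref{ex:kink}, none of the points $u^c$ with $c\neq0$ can therefore be a weak limit of KKT points of the relaxed problems.

\section{Concluding remarks}\label{sec:conclusion}

Under the $L^s$-assumption on $F'$, we have characterized interior first-order stationarity in the uniform norm for $H^1$-controls with or-constraints on their signs. The multiplier has a volume part, which behaves as the finite-dimensional theory predicts, and a surface part, which is governed by the refraction law. There is no further singular part. For a single or-constraint, a nonzero surface part excludes M-stationarity. A convergence theorem which promises M-stationary limits in this setting would therefore exclude some global minimizers. The Scholtes-type relaxation, on the other hand, recovers the refraction law from KKT points alone.

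We have not treated regularity or optimality conditions at $\partial\Omega$, nor nonlinear functions $G_l$ and $H_l$. It also remains open whether the set $\{j\neq0\}$ is a smooth hypersurface outside a set of codimension two.

\end{document}
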